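# Chaos in Event-Triggered Extremum Seeking for Scalar Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered extremum seeking with a relative threshold $\sigma$ and a positive offset is known to reach a neighborhood of the optimizer. We ask whether it then settles on a periodic motion, as classical extremum seeking does, and find that it is chaotic instead. The cause is the event generator: every convex threshold expands a natural metric on the held value, whatever signal is being sampled. Every solution certified by the known scalar small-gain theorem is therefore unstable with respect to the content of the hold. With the standard initialization, every such solution also has positive entropy, unless $\sigma$ lies in a set of Hausdorff dimension zero. This set does not depend on the map, the dither, the gain, the offset or the initial estimate. For every rational $\sigma$ allowed by the small-gain condition, no such solution approaches a periodic or almost periodic motion. Evaluating the threshold at the held value turns the expansion into a contraction.

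## I. INTRODUCTION

Extremum seeking (ES) optimizes an unknown map by correlating its output with a periodic probing signal. The classical steady state is simple: near the optimizer, solutions converge to an exponentially stable orbit with the period of the dither [1].

Event-triggered control [2] saves transmissions by holding the control until the sampling error exceeds a threshold. It was combined with ES in [3]. Rodrigues, Oliveira, Krstić and Jiang [4] recently placed the trigger on the measured gradient estimate $\hat G$, with the threshold $\sigma|\hat G|+\varepsilon$, and proved practical stability by the small-gain method of [6]. The multivariable case appears in [5]. These results bound the residual set but do not describe the motion inside it. That motion is not trivial, because $\hat G$ keeps swinging through zero and the event generator never rests.

Asymptotic event patterns have been studied mainly for unforced linear plants. Planar systems are treated in [7], [8]. The closest work is that of Gleizer and Mazo [9], who exhibit chaotic traffic in linear examples, especially with aggressive thresholds, and compute upper bounds on its entropy. Chaos is also classical in quantized feedback [10], where an unstable plant supplies the expansion. We know of no earlier proof that a standard trigger produces positive entropy independently of the plant and for arbitrarily small thresholds.

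Our starting point is that a scalar event generator can move its held value in only two ways. The rest of the loop merely chooses between them. The contributions are:

- an exponential expansion estimate for convex thresholds, valid for any monitored signal that keeps oscillating;
- positive entropy from the single initial hold $\hat G(0)=0$ used in [4], for all $\sigma$ outside one universal set of dimension zero;
- an arithmetic obstruction to periodicity, covering every transcendental $\sigma$ and every rational $\sigma\ne1/2$;
- the transfer of these properties to the exact closed loop, without averaging.

The second item is related to expansions in negative bases [11], and to theorems stating that a prescribed point has a typical orbit for almost every base [12], [13]. Those theorems concern one fixed map for each parameter value. Here the loop selects a new branch at each sign change, so all possible selections must be handled at once.

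*Notation:* $\dim$ is Hausdorff dimension; a set of dimension zero has Lebesgue measure zero. The one-sided derivatives of $\rho$ are $\rho'_\pm$. Elsewhere, a prime marks a second object of the same kind.

## II. PROBLEM STATEMENT

Let $a,\omega>0$, $K\neq0$, $T:=2\pi/\omega$ and $S(t):=a\sin(\omega t)$. We consider the loop

$$y=Q(\hat\theta+S),\qquad \hat G=Sy,\qquad \dot{\hat\theta}(t)=Kv_k\ \text{ for } t\in[t_k,t_{k+1}),\tag{1}$$

where $t_0=0$ and

$$t_{k+1}:=\inf\{t>t_k:\ |v_k-\hat G(t)|>\rho(\hat G(t))\},\qquad v_{k+1}:=\hat G(t_{k+1}).\tag{2}$$

**Assumption 1.** The map $Q$ is locally Lipschitz. The threshold $\rho$ is even, convex and Lipschitz with constant $\sigma\in(0,1)$, and $\rho(0)=\varepsilon>0$.

The initial data are $\hat\theta(0)$ and the content $v_0$ of the hold, with $|v_0|\le\varepsilon/2$. The scheme of [4] has $v_0=\hat G(0)=0$ and the *mixed threshold*

$$\rho(g)=\sigma|g|+\varepsilon.\tag{3}$$

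Assumption 1 also covers $\sqrt{\sigma^2g^2+\varepsilon^2}$ and $\max\{\sigma|g|,\varepsilon\}$.

Call a level $b>0$ *active* if $\rho(b)>\varepsilon$. In that case $\rho$ is not affine on $[-b,b]$.

**Definition 1.** A solution is *excited* if it is defined and bounded on $[0,\infty)$ and there is $A>0$, with $A-\rho(A)$ active, such that $\hat G$ takes a value $\ge A$ and a value $\le-A$ in every closed time interval of length $T$.

For (3), the condition on $A$ reads $A>\varepsilon/(1-\sigma)$.

Theorem 1 of [4] concerns $Q(\theta)=Q^*+\frac{H^*}{2}(\theta-\theta^*)^2$ with $h:=|H^*|>0$. Its hypotheses imply

$$\sigma<1/48,\qquad R<a/24,\qquad \varepsilon\le a^2hR/192,$$

and it guarantees that $\tilde\theta:=\hat\theta-\theta^*$ satisfies $|\tilde\theta(t)|<R$ for all $t\ge0$.

**Lemma 1.** Every solution covered by [4, Theorem 1] is excited.

*Proof:* Write $\hat G=\Delta(S)+H^*S^2\tilde\theta+\frac{H^*}2S\tilde\theta^2$, where $\Delta(S):=Q^*S+\frac{H^*}2S^3$. The function $\Delta$ is odd and $\Delta(a)-2\Delta(a/2)=\frac38H^*a^3$. Hence $\Delta$ reaches both values $\pm ha^3/8$ on $[-a,a]$. The other two terms have total modulus at most $ha^3(\frac1{24}+\frac1{1152})<ha^3/16$. We may thus take $A=ha^3/16$, since $\varepsilon<ha^3/4608$. ∎

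For a sequence $s$ over a finite alphabet, let $p_s(N)$ be the number of distinct blocks of $N$ consecutive terms. Its *entropy* is

$$\mathcal H(s):=\lim_{N\to\infty}\frac{\ln p_s(N)}{N}.$$

The limit exists by submultiplicativity. Similarly, let $\mathcal N(t,r)$ be the largest number of forward time shifts of $\hat\theta$ whose pairwise sup-distances on $[0,t]$ are at least $r$, and put

$$\mathcal H(\hat\theta):=\sup_{r>0}\ \limsup_{t\to\infty}\frac{\ln\mathcal N(t,r)}{t}.$$

Both quantities describe a single trajectory, and both vanish for periodic ones. By *chaos* we mean positive entropy together with sensitive dependence on the initial data.

## III. STRUCTURE OF THE EVENT GENERATOR

### A. Sample Sequences

By continuity of $\hat G$, the threshold in (2) is met with equality at each event:

$$v_{k+1}-v_k=d_k\,\rho(v_{k+1}),\qquad d_k\in\{-1,1\}.\tag{4}$$

We call $d=(d_k)$ the *directions*. Since $\sigma<1$, the maps $g\mapsto g\mp\rho(g)$ are increasing bi-Lipschitz bijections of $\mathbb R$. Denoting their inverses by $\Phi_{\pm1}$, we have

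$$v_{k+1}=\Phi_{d_k}(v_k).$$

**Definition 2.** Let $L\ge2$ be an integer and let $b$ be active. A sequence satisfying (4), with at least $L$ terms, is *$(L,b)$-sweeping* if any $L$ consecutive terms include one $\ge b$ and one $\le-b$. It is *sweeping* if this holds for some $(L,b)$.

**Lemma 2.** For each excited solution $\hat\theta$ there are $r_0>0$, $\tau\in(0,T]$, $L$ and an active $b$ with the following property. Suppose a solution $\hat\theta'$ satisfies $|\hat\theta'-\hat\theta|<r_0$ on $[0,t^*]$. Then its event times in $[0,t^*]$ are at least $\tau$ apart, and any $L$ consecutive samples from that interval include one $\ge b$ and one $\le-b$.

In particular, the samples of $\hat\theta$ are $(L,b)$-sweeping and $\tau\le t_{k+1}-t_k\le T$.

*Proof:* On $\{|\theta|\le\sup|\hat\theta|+1+a\}$, let $\bar y$ bound $|Q|$ and let $\ell_Q$ be a Lipschitz constant of $Q$. If $r_0\le1$, then $\hat G'$ is Lipschitz on $[0,t^*]$ with constant

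$$\ell_G:=a\omega\bar y+a\ell_Q\big(|K|\max\{a\bar y,\varepsilon\}+a\omega\big).$$

Between events, the modulus of the sampling error must grow from at most $\varepsilon/2$ to at least $\varepsilon$. So we take $\tau:=\min\{T,\varepsilon/(2\ell_G)\}$. This also shows that $\hat\theta'$ continues to exist while it stays within $r_0$ of $\hat\theta$.

Choose $A'<A$ such that $b:=A'-\rho(A')$ is active, and choose $r_0\le1$ with $a\ell_Qr_0\le A-A'$. In each closed subinterval of length $T$ there is a time at which $\hat G'\ge A'$. The held value is then at least $\hat G'-\rho(\hat G')\ge b$. Symmetrically, it is at most $-b$ at another time. Hence $L:=\lceil T/\tau\rceil+1$ works, and no hold lasts longer than $T$. ∎

### B. Reading the Directions from the Estimate

At $t_{k+1}$ the slope of $\hat\theta$ jumps by $Kd_k\rho(v_{k+1})$. The next lemma shows that nearby trajectories have the same directions.

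**Lemma 3.** Let $x,x'$ be continuous and piecewise affine on an interval $I$. Suppose that the corners of each are at least $\tau$ apart, that all slope jumps have modulus at least $\beta$, and that $|x-x'|<\beta\tau/16$ on $I$. Call a corner of $x$ and a corner of $x'$ *partners* if they are less than $\tau/4$ apart and their jumps have the same sign.

(i) Every corner of either function at distance at least $\tau/4$ from the ends of $I$ has exactly one partner, and partnership preserves order.

(ii) Suppose that $I=[0,t^*]$, that neither function has a corner in $(0,\tau)$, and that the $N$th corner of $x$ is at most $t^*-\tau$. Then the $i$th corners are partners for all $i\le N$.

*Proof:* At such a corner $t$ of $x$, the second difference $x(t+\tau/4)-2x(t)+x(t-\tau/4)$ equals $\tau/4$ times the jump. The second difference of $x'$ differs from it by less than $\beta\tau/4$, so it is nonzero and has the same sign. The interval $(t-\tau/4,t+\tau/4)$ contains at most one corner of $x'$. It therefore contains exactly one, with a jump of that sign. The argument is symmetric in $x$ and $x'$, and the spacing $\tau$ gives preservation of order.

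For (ii), the first $N$ corners of $x$ have partners. Every corner of $x'$ preceding the last of these also has a partner, which must be among the first $N$ corners of $x$. ∎

### C. A Return Map for the Mixed Threshold

Consider an infinite $(L,b)$-sweeping sequence for (3) with $v_0=0$. Call $k$ a *cut* if $v_k=0$ or $v_kv_{k+1}<0$. List the cuts as $0=k_0<k_1<\cdots$ and define

$$c_j:=k_{j+1}-k_j,\qquad W_k:=1+\sigma|v_k|/\varepsilon,\qquad w_j:=W_{k_j}.$$

No two of the $c_j$ samples following $v_{k_j}$ have opposite signs, so $c_j<L$. We call $c=(c_j)$ the *counts*.

**Lemma 4.** One has $w_0=1$, $1\le w_j<1+\sigma$ and

$$w_{j+1}=\lambda_j(2-w_j),\qquad \lambda_j=(1-\sigma)^{-n_j}(1+\sigma)^{-m_j},\tag{5}$$

with integers $n_j\ge1$, $m_j\ge0$ and $n_j+m_j=c_j$. Moreover,

$$1\le\lambda_j<\frac{1+\sigma}{1-\sigma},\tag{6}$$

and, for given $\sigma$, the count $c_j$ determines $(n_j,m_j)$.

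*Proof:* At a cut, $v_{k+1}\neq0$ and (4) gives $(1-\sigma)|v_{k+1}|=\varepsilon-|v_k|$. Hence $|v_k|<\varepsilon$ and $W_{k+1}=(2-W_k)/(1-\sigma)$.

At any other index, $|v_{k+1}|-|v_k|=\pm\varepsilon W_{k+1}$, that is, $W_{k+1}=W_k/(1\mp\sigma)$. Composing these steps gives (5).

The bounds (6) follow from $\lambda_j=w_{j+1}/(2-w_j)$. Finally, $\lambda_j=(1+\sigma)^{-c_j}\big(\frac{1+\sigma}{1-\sigma}\big)^{n_j}$, so only one $n_j$ is compatible with (6). ∎

## IV. MAIN RESULTS

Theorems 1 and 2 concern only sequences satisfying (4). They therefore apply to any plant whose scalar samples are sweeping. Theorem 3 returns to the ES loop.

### A. Convex Thresholds Expand

**Theorem 1.** Let $\rho$ satisfy Assumption 1.

(a) For each $(L,b)$ there are $C>0$ and $\Lambda>1$ such that any two $(L,b)$-sweeping sequences $(v_k)_{k=0}^N$ and $(v'_k)_{k=0}^N$ with the same directions satisfy

$$|v_N-v_N'|\ge C^{-1}\Lambda^N|v_0-v_0'|,\qquad |v_0-v_0'|\le C\Lambda^{-N}.\tag{7}$$

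(b) There is a set $E_\rho\subset\mathbb R$ with $\dim E_\rho=0$ such that every infinite sweeping sequence with $v_0\notin E_\rho$ has $\mathcal H(d)>0$.

*Proof:* *Step 1 (A uniform bound).* Each term is obtained from a term $\ge b$, and also from a term $\le-b$, by fewer than $L$ applications of the increasing maps $\Phi_{\pm1}$ or their inverses. Thus $|v_k|\le B$, where $B$ depends only on $\rho$, $L$ and $b$.

*Step 2 (No event contracts).* Use the coordinate $\xi(v):=\int_0^v dg/\rho(g)$. By (4), the one-sided derivatives of $\xi(v_k)\mapsto\xi(v_{k+1})$ are

$$\mu_k^\pm=\frac{\rho(v_k)}{\rho(v_{k+1})\big(1-d_k\rho'_\pm(v_{k+1})\big)}=\frac{\rho(v_k)}{\rho(v_{k+1})+\rho'_\pm(v_{k+1})(v_k-v_{k+1})}.\tag{8}$$

The denominator is positive. It is the value at $v_k$ of a supporting line of $\rho$ at $v_{k+1}$. Convexity therefore gives $\mu_k^\pm\ge1$.

*Step 3 (A sweep expands strictly).* Suppose $d_k=1$ and $\mu_k^+=1$. Then $\rho$ coincides on $[v_k,v_{k+1}]$ with the supporting line in (8). Hence $\rho'_+$ is constant on this closed interval, including its right endpoint.

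A sweeping sequence of $2L$ steps contains a term $\le-b$ and a later term $\ge b$. The closed intervals of its upward steps thus cover $[-b,b]$. If all its $\mu_k^+$ were equal to $1$, connectedness would make $\rho'_+$ constant on $[-b,b]$. This is impossible because $b$ is active. The same argument applies to downward steps and $\rho'_-$. Therefore

$$M^\pm:=\prod_{k=0}^{2L-1}\mu_k^\pm>1.$$

*Step 4 (Uniformity).* Fix $2L$ directions and regard $M^\pm$ as functions of $v_0\in\mathbb R$. The set of $v_0$ generating an $(L,b)$-sweeping sequence is closed, and it is bounded by Step 1.

Each $v_k$ is a continuous, strictly increasing function of $v_0$. Also, $\rho'_+$ is right-continuous with left limits $\rho'_-$. Hence $M^+$ is right-continuous with left limits $M^-$. By Step 3, each point of the above compact set has a neighborhood on which $\inf M^+>1$. There are finitely many choices of directions, so some $\Lambda>1$ satisfies $M^+\ge\Lambda^{2L}$ on all $(L,b)$-sweeping sequences of $2L$ steps.

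*Step 5 (Integration).* Take an initial value between $v_0$ and $v_0'$ and apply the common directions. The resulting sequence lies between the two given ones. It is $\ge b$ whenever the lower one is, and $\le-b$ whenever the upper one is, so it is $(L,b)$-sweeping.

The locally Lipschitz map $\xi(v_0)\mapsto\xi(v_N)$ thus has right derivative at least $\Lambda^{N-2L}$ between the two initial values. Since $\varepsilon\le\rho\le\rho(B)$ on $[-B,B]$,

$$2B\ge|v_N-v_N'|\ge\frac{\varepsilon}{\rho(B)}\Lambda^{N-2L}|v_0-v_0'|.$$

This proves (a).

*Step 6 (Covering).* We use the standard comparison of entropy and dimension. Fix $(L,b)$ and $\eta>0$. If $\mathcal H(d)=0$, then $d$ is a concatenation of words from a set $\mathcal B$ of at most $e^{\eta\ell}$ words of some common length $\ell$. There are countably many such sets $\mathcal B$.

For each $\mathcal B$ and all large $i$, (7) covers the corresponding initial values by at most $e^{\eta\ell i}$ sets of diameter at most $C\Lambda^{-\ell i}$. The initial values of zero-entropy sequences therefore form a set of dimension at most $\eta/\ln\Lambda$, hence of dimension zero. Let $E_\rho$ be the union of these sets over all $L$ and all rational active $b$. Rational levels suffice, because $b$ can always be decreased slightly. ∎

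### B. The Standard Initialization

Theorem 1(b) says nothing about the particular value $v_0=0$, which is the only one used in [4]. For that value we vary $\sigma$ instead.

**Theorem 2.** There is a set $E\subset(0,1)$ with $\dim E=0$ such that the following holds for the mixed threshold, every $\varepsilon>0$, and every infinite sweeping sequence with $v_0=0$.

(a) If $\sigma\notin E$, then $\mathcal H(c)>0$ and $\mathcal H(d)>0$.

(b) If $c$ or $d$ is eventually periodic, then $1/(1-\sigma)$ is an algebraic integer. If, in addition, $\sigma$ is rational, then $\sigma=1/2$.

*Proof:*

*A. Positive entropy.*

*Step 1 (The counts give an equation for $\sigma$).* For $n\ge1$ and $m\ge0$ put $\pi_{n,m}(z):=(1-z)^n(1+z)^m$. Call $\sigma$ *resonant* if some $\pi_{n,m}(\sigma)$ equals $1$. There are countably many resonant values, and we put them in $E$.

Fix $L$. Every other $\sigma$ lies in an interval $J=[\sigma_1,\sigma_2]\subset(0,1)$, with rational endpoints, on which no $\pi_{n,m}$ with $n+m<L$ takes the value $1$. Let $E_{L,J}$ be the set of $\sigma\in J$ admitting a sequence as in the theorem with all $c_j<L$ and $\mathcal H(c)=0$. We put these countably many sets in $E$ as well, and must show that $\dim E_{L,J}=0$.

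Let $\mathcal A$ be the finite set of pairs with $n+m<L$ and $\pi_{n,m}<1$ on $J$. By (6), each $\alpha_j:=(n_j,m_j)$ lies in $\mathcal A$. By Lemma 4, $\mathcal H(\alpha)=\mathcal H(c)$. Iterating $w_j=2-\pi_{\alpha_j}(\sigma)w_{j+1}$ and using $w_0=1$, we obtain

$$F_\alpha(\sigma)=0,\qquad F_\alpha(z):=1+2\sum_{j\ge1}(-1)^j\prod_{i=0}^{j-1}\pi_{\alpha_i}(z).\tag{9}$$

*Step 2 (Continuation to $z=1$).* The function $\ln\pi_{n,m}$ is concave on $[0,1)$ and vanishes at $0$. For $(n,m)\in\mathcal A$ it is negative at $\sigma_1$, so it decreases from there on. Thus $0\le\pi_{n,m}<1$ on all of $[\sigma_1,1]$.

Choose $\vartheta\in(0,1)$ and a bounded convex open set $\Omega\subset\mathbb C$ containing $[\sigma_1,1]$ on which $|\pi_{n,m}|\le\vartheta$ for all pairs in $\mathcal A$. For every infinite word $\alpha$ over $\mathcal A$, the function $F_\alpha$ is holomorphic on $\Omega$ and

$$|F_\alpha|\le\bar F:=\frac2{1-\vartheta},\qquad F_\alpha(1)=1.\tag{10}$$

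The last identity holds because $n\ge1$. If $\alpha$ and $\alpha'$ share their first $N$ letters, then

$$|F_\alpha-F_{\alpha'}|\le2\bar F\vartheta^N\quad\text{on }\Omega.\tag{11}$$

*Step 3 (Small values occur near few points).* We apply a classical minimum-modulus argument; see [14]. Let $\varphi$ map $\Omega$ conformally onto the unit disc with $\varphi(1)=0$. Choose $0<s_0<s_1<1$ with $|\varphi|\le s_0$ on $J$.

Let $\zeta_1,\dots,\zeta_\nu$ be the zeros of $f:=F_\alpha\circ\varphi^{-1}$ in $|\zeta|\le s_1$, with multiplicity, and write

$$f(\zeta)=f_0(\zeta)\prod_{i=1}^{\nu}\frac{\zeta-\zeta_i}{1-\bar\zeta_i\zeta}.$$

The maximum principle gives $|f_0|\le\bar F$, while (10) gives $|f_0(0)|\ge s_1^{-\nu}\ge1$. Hence $\nu\le D:=\lceil\ln\bar F/\ln(1/s_1)\rceil$.

The function $\ln(\bar F/|f_0|)$ is nonnegative and harmonic in $|\zeta|<s_1$, and is at most $\ln\bar F$ at the origin. Harnack's inequality yields $|f_0|\ge\gamma$ on $|\zeta|\le s_0$, with $\gamma>0$ independent of $\alpha$. Each factor in the product has modulus at least $|\zeta-\zeta_i|/2$. Consequently, for $0<\delta<\gamma$, the set

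$$\varphi\big(\{\sigma\in J:\ |F_\alpha(\sigma)|\le\delta\}\big)$$

is covered by $D$ closed discs of radius $2(\delta/\gamma)^{1/D}$.

*Step 4 (Covering).* Let $\eta>0$. As before, a word of zero entropy is a concatenation of words from one of countably many sets $\mathcal B$, each consisting of at most $e^{\eta\ell}$ words of a common length $\ell$.

Fix $\mathcal B$ and a large $i$. For each concatenation of $i$ words from $\mathcal B$, choose one infinite extension $\alpha'$. If $\alpha$ begins with that concatenation and $F_\alpha(\sigma)=0$, then $|F_{\alpha'}(\sigma)|\le2\bar F\vartheta^{\ell i}$ by (11). By Step 3, all the corresponding points $\varphi(\sigma)$ lie in at most $De^{\eta\ell i}$ discs of radius $O(\vartheta^{\ell i/D})$. Since $\varphi^{-1}$ is locally Lipschitz,

$$\dim E_{L,J}\le\frac{D\eta}{\ln(1/\vartheta)}.$$

Letting $\eta\to0$ gives $\dim E=0$. By construction, $\mathcal H(c)>0$ whenever $\sigma\notin E$.

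*Step 5 (From counts to directions).* The block $c_j,\dots,c_{j+N-1}$ is determined by the signs, in $\{-,0,+\}$, of $v_{k_j},\dots,v_{k_j+NL}$. Once the intervening $NL$ directions are fixed, these samples are strictly increasing functions of $v_{k_j}$. They therefore have at most $2NL+3$ sign patterns. Thus $p_c(N)\le(2NL+3)\,p_d(NL)$, and $\mathcal H(d)\ge\mathcal H(c)/L$.

*B. Exclusion of periodicity.*

*Step 1 (Finitely many values).* If $d$ is eventually periodic, apply (7) to two tails one period apart. They coincide, so $(v_k)$ is eventually periodic.

If $c$ is eventually periodic, then so is $(\lambda_j)$. Either $\lambda_j=1$ eventually, which forces $w_j=1$, or (5) composes over a period to an expanding affine map. The only bounded orbit of such a map is its fixed point.

In all cases, $(w_j)$ takes finitely many values.

*Step 2 (Denominators grow).* Let $|\cdot|_*$ be a non-Archimedean absolute value on $\mathbb Q(\sigma)$ with $|1\pm\sigma|_*\le1$ and $|\lambda_0|_*>1$. Then all $|\lambda_j|_*\ge1$. We have $w_1=\lambda_0$, and $|2-w|_*=|w|_*$ whenever $|w|_*>1$. By induction,

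$$|w_j|_*=\prod_{i=0}^{j-1}|\lambda_i|_*.\tag{12}$$

Step 1 therefore forces $|\lambda_j|_*=1$ for all large $j$.

If $1/(1-\sigma)$ is not an algebraic integer, some non-Archimedean absolute value has $|1-\sigma|_*<1$. For algebraic $\sigma$ it comes from a prime ideal. For transcendental $\sigma$ it comes from the order of vanishing of a rational function at $1$. Then $|1+\sigma|_*=|2-(1-\sigma)|_*\le1$, and $n_j\ge1$ gives $|\lambda_j|_*>1$ for every $j$. This is a contradiction.

*Step 3 (Rational thresholds).* If $\sigma$ is rational, Step 2 gives $\sigma=1-1/q$ for an integer $q\ge2$. For each prime $p$ dividing $2q-1$,

$$|\lambda_j|_p=|2q-1|_p^{-m_j}.$$

Since $\lambda_0=w_1<1+\sigma<1/(1-\sigma)$, we have $m_0\ge1$. Step 2 applies and shows that $m_j=0$ for large $j$. Then (6) forces $n_j=1$.

Thus $w_{j+1}=q(2-w_j)$ eventually, and boundedness gives $w_j=2q/(q+1)$. Since $p\nmid2q$, (12) yields $|q+1|_p\le|2q-1|_p$. This holds for every prime dividing $2q-1$, so $2q-1$ divides $q+1$. Hence $q=2$. ∎

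### C. Chaos in the Closed Loop

**Theorem 3.** Let Assumption 1 hold and let $\hat\theta$ be an excited solution of (1), (2), for instance any solution covered by [4, Theorem 1]. There are $r,C_1>0$ such that the following hold.

(a) *(Sensitivity)* Every solution with $v_0'\ne v_0$, whatever its initial estimate, satisfies $|\hat\theta'(t)-\hat\theta(t)|\ge r$ at some time

$$t\le C_1\Big(1+\ln\frac{\varepsilon}{|v_0'-v_0|}\Big).$$

In particular, no excited solution is Lyapunov stable.

(b) *(Entropy)* Suppose that $v_0\notin E_\rho$, or that the threshold is (3) with $v_0=0$ and $\sigma\notin E$. Then

$$\mathcal H(\hat\theta)\ge\mathcal H(d)/T>0.$$

(c) *(No approximate period)* Let the threshold be (3) with $v_0=0$. If $\sigma$ is transcendental, or rational and different from $1/2$, then

$$\limsup_{t\to\infty}|\hat\theta(t+P)-\hat\theta(t)|\ge r\qquad\text{for every }P\ge T.\tag{13}$$

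Hence $\hat\theta$ approaches no periodic or almost periodic function.

(d) *(Traffic)* Let the threshold be (3) with $v_0=0$, and suppose that $y$ never vanishes. Then $c_j$ is the number of updates in $(jT/2,(j+1)T/2]$. These numbers have positive entropy for $\sigma\notin E$, and are not eventually periodic for $\sigma$ as in (c).

*Proof:* Take $r_0,\tau,L,b$ from Lemma 2 and put $r:=\min\{r_0,|K|\varepsilon\tau/16\}$. We use Lemma 3 with $\beta=|K|\varepsilon$.

*Step 1 (Sensitivity).* Suppose that $|\hat\theta'-\hat\theta|<r$ on $[0,(N+1)T]$, where $N\ge L$. Since $t_N\le NT$, Lemma 3(ii) shows that the first $N$ directions agree. By Lemma 2, both sample sequences are $(L,b)$-sweeping up to index $N$. Hence $|v_0-v_0'|\le C\Lambda^{-N}$. This fails once $N>\ln(C/|v_0-v_0'|)/\ln\Lambda$, which proves (a).

*Step 2 (Entropy).* If the blocks of $N$ directions starting at indices $k$ and $l$ differ, Lemma 3(ii) shows that $\hat\theta(t_k+\cdot)$ and $\hat\theta(t_l+\cdot)$ are at sup-distance at least $r$ on $[0,(N+1)T]$. Thus $\mathcal N((N+1)T,r)\ge p_d(N)$. Theorems 1(b) and 2(a) now give (b).

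*Step 3 (Approximate periods).* If (13) fails for some $P$, apply Lemma 3(i) to $\hat\theta$ and $\hat\theta(\cdot+P)$ on a half-line. Partnership is an order-preserving bijection between tails of their corner sequences. So there is an integer $l$ such that $t_k$ and $t_{k+l}-P$ are partners for all large $k$. Since $P>\tau/4$, we have $l\ge1$. Then $d$ is eventually periodic, contrary to Theorem 2(b).

An almost periodic function has arbitrarily large $r/2$-almost periods, so (13) also gives the last claim of (c).

*Step 4 (Traffic).* If $y$ never vanishes, $\hat G$ has alternating strict signs on successive open half periods and vanishes at their ends. The samples taken in $(jT/2,(j+1)T/2]$ have the sign of that half period, except that the last may be zero.

At least one of them is nonzero. Indeed, by induction the value held at $jT/2$ is zero or has the opposite sign, whereas the held value has the sign of $\hat G$ when $|\hat G|$ reaches $A$. The positive cuts are therefore exactly the last indices of the half periods, and Theorem 2 gives (d). ∎

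### D. Discussion

**Remark 1 (The exceptions in Theorem 2 are real).** For $\sigma=1/2$, a sinusoid with amplitude between $2\varepsilon$ and $10\varepsilon/3$ produces the samples

$$0,\quad 2\varepsilon,\quad \tfrac23\varepsilon,\quad -\tfrac23\varepsilon,\quad \tfrac23\varepsilon,\quad -\tfrac23\varepsilon,\ \dots$$

If $(1-\sigma)^n(1+\sigma)^m=1$, then $n$ steps away from zero followed by $m$ steps back return exactly to zero. Alternating this excursion with its mirror image gives a periodic sweeping sequence. Resonant values are dense, because $\ln(1-\sigma)/\ln(1+\sigma)$ is analytic and nonconstant. Thus any set $E$ with property (a) must be dense. By Theorem 1(a), none of these patterns survives a perturbation of the hold.

**Remark 2 (Reversing the expansion).** Replace $\rho(\hat G(t))$ in (2) by $\rho(v_k)$, as in the relative-threshold rule of [15]. The samples then satisfy $|v_{k+1}-v_k|=\rho(v_k)$, which is (4) read backward. For $(L,b)$-sweeping sequences with common directions, Theorem 1(a) becomes

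$$|v_N-v_N'|\le C\Lambda^{-N}|v_0-v_0'|.$$

This matters when only the bit $d_k$ is transmitted and the receiver recomputes the held value. As long as both copies sweep, a mismatch is amplified under (2) and forgotten under the modified rule. For (3), the modified rule keeps the sampling error at most $(\sigma|\hat G|+\varepsilon)/(1-\sigma)$, a bound of the form used in [4]. We do not claim that the modified loop always becomes periodic.

**Remark 3 (Scope).** Theorem 3 is consistent with practical stability, since the chaos takes place inside the residual set. The separation $r$ proved here is of order $1/\omega$, whereas one differing direction displaces the held value by an amount of order at least $\varepsilon$. For a prescribed rational $\sigma\neq1/2$ and $v_0=0$, we prove sensitivity and aperiodicity, but we do not decide whether the entropy is positive. The vector trigger of [5] is not covered, because its next sample is not restricted to two values.

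## V. NUMERICAL EXAMPLE

Take the data of [4, Sec. V]:

$$H^*=4,\quad Q^*=1,\quad a=0.2,\quad \omega=3,\quad K=-1,\quad \sigma=0.1,\quad \varepsilon=0.01.$$

Since $y\ge1$, every bounded solution is excited with $A=0.2$. By Theorem 3, every bounded solution with $v_0=0$ is unstable and has no approximate period, and its update counts never become periodic.

The mechanism can be computed by hand if the estimate is frozen at $\theta^*$. In each half period, $|\hat G|$ then rises monotonically to $0.216$ and returns to zero. Hence $n_j$ is the largest $n$ with $(2-w_j)(10/9)^n<3.16$. The return map (5) has four branches, all expanding (values are rounded):

| Range of $w_j$ | $(n_j,m_j)$ | Updates $c_j$ | $\lambda_j$ |
|---|---|---|---|
| 1 to 1.00518 | (10, 11) | 21 | 1.00521 |
| 1.00518 to 1.00836 | (10, 10) | 20 | 1.10573 |
| 1.00836 to 1.01513 | (11, 12) | 23 | 1.01536 |
| 1.01513 to 1.1 | (11, 11) | 22 | 1.11690 |

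The bound $c_j\ge20$ also holds without freezing the estimate. At each dither peak the held value has modulus at least $0.17$, so $W_k\ge2.7$. Since $(10/9)^9<2.7$ and $1.1^{10}<2.7$, both $n_j$ and $m_j$ are at least $10$. Rule (2), (3) therefore produces at least $3800$ updates in $200$ s. The run with $13$ updates reported in [4] cannot be a solution of that rule with these parameters. This does not affect the theorem of [4].

## VI. CONCLUSIONS

A convex threshold evaluated at the current measurement stretches differences in the held value whenever the signal sweeps a range on which the threshold is not affine. In extremum seeking, the dither repeats this sweep forever. For all relative thresholds outside a set of dimension zero, every solution certified by the scalar small-gain theorem is therefore chaotic. The exact entropy, its positivity at prescribed rational thresholds, and the vector-valued case remain open.
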